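\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\hh}{\mathrm{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Sharp Threshold for a Vanishing Capacity Gap in the 3-User Gaussian Interference Channel with Cyclic Mixed Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chaaban and Sezgin showed that three multiple access bounds describe the capacity region of the real 3-user Gaussian interference channel when every receiver has one strong and one very strong interferer. With the direct and strong gains fixed, their condition needs very strong gains of size $b$ with $b^2$ at least of the order of the power $P$. We determine how far $b$ can be lowered if their region is to be approached as $P\to\infty$. We assume that the strong links form a cycle, that the other three cross gains have a common order $b\geq1$, and, for the converse, that one strong link is strictly strong. The gap to their region vanishes above the threshold
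$\log b^2\sim\sqrt{\tfrac12\log P\log\log P}$
and stays bounded away from zero below it. For $b^2=P^\theta$ with $0<\theta<1/2$, the gap is $P^{-E(\theta)+o(1)}$, where $E$ linearly interpolates the values $E(1/k)=1/(k(k-1))$. No set of gains is excluded on arithmetic grounds, and the converse applies to all codes.
\end{abstract}

\section{Introduction}
The capacity region of the 2-user Gaussian interference channel (IC) is known under very strong \cite{Carleial} and strong \cite{Sato,HK} interference, and to within one bit in general \cite{ETW}. For three users, Chaaban and Sezgin \cite{CS} found it when each receiver has one strong and one very strong interferer. The receiver removes the very strong signal and is left with a 2-user multiple access channel (MAC). The capacity region is the intersection $\mathcal R$ of the three MAC regions. If the strong links form a cycle, $\mathcal R$ is also the capacity region without the very strong links \cite{ZhouYu}, so those links cost nothing.

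This result was extended to $K$ users and to discrete channels in \cite{AR}. Further conditions under which decoding interference is optimal appear in \cite{Farsani,CMB}. Suppose that the direct and strong gains are fixed and that the remaining gains have size $b$. The condition of \cite{CS} then requires $b^2\gtrsim P$. Standard joint decoding lowers this to $b^2\gtrsim\sqrt P$. Below that order, every scheme that decodes the strongest interferer loses an unbounded amount of rate (Section \ref{Main}).

The alternative is to align interference. Lattices enlarge the very strong regime of the symmetric IC \cite{SJVJ}, and alignment of digit levels gives generalized degrees of freedom (DoF) results for symmetric and deterministic channels \cite{CJS,JV,BVE}. Finer results tend to depend on the arithmetic of the gains. The constant gap of \cite{OEN} holds outside an outage set. A fixed 3-user IC has $3/2$ DoF for almost all gains \cite{MGMK}, but fewer when the gains are nonzero rationals \cite{EO}.

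In this paper, we find the smallest growth of $b$ for which the capacity region converges to $\mathcal R$. We treat the cyclic arrangement of links, and the converse assumes that one strong link is strictly strong. The threshold is
\[
b^2=\exp\Big((1+o(1))\sqrt{\tfrac12\log P\log\log P}\Big),
\]
which is smaller than every power of $P$. Between this threshold and $\sqrt P$, we also determine the exponent with which the gap decays. To our knowledge, not even a bounded gap was previously known to hold for all gains in this range.

The scheme uses digits whose ranges shrink geometrically from level to level. Each interfering digit, except the first, is received on top of a much wider one and adds almost no entropy. The converse shows that every good code is subject to the same shrinkage.

Several ingredients come from earlier work. The scheme combines rate splitting \cite{HK}, digit shifts \cite{CJS,JV}, mixed Gaussian and discrete inputs \cite{DTD}, and minimum distance estimates as in \cite{MGMK,NM}. We apply these estimates to parameters of the code instead of the gains. A related scale $\exp(c\sqrt{\log(\cdot)})$ arises for sums of transcendental dilates \cite{CL}. The converse uses the transport method of Polyanskiy and Wu \cite{PW}; see also \cite{BPS} for the effect of a good code on the estimation of an interferer. Sumset inequalities were applied to the IC in \cite{EO,WSV}, and the study of repeated sums one scale at a time is in the spirit of Hochman \cite{Hochman}.

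Section \ref{Model} gives the model, Section \ref{Main} presents the results, and Section \ref{Conclusion} concludes. The longer proofs are in the appendices.

\section{System Model}
\label{Model}
The channel is
\[
Y_j=\sum_{i=1}^3h_{ij}X_i+Z_j,\qquad j\in\{1,2,3\},
\]
with real gains known at all nodes, noise $Z_j\sim\mathcal N(0,1)$, and average power at most $P$ at each transmitter. Receiver $j$ wants the message of transmitter $j$. The capacity region $\mathcal C$ is the closure of the set of rate triples achievable with vanishing average error probability. User indices are taken modulo 3, and logarithms are natural.

We let $P\to\infty$. The direct gains $h_{jj}$ and the \emph{strong} gains $h_{21},h_{32},h_{13}$ are fixed and satisfy
\begin{equation}
\label{strong}
h_{j+1,j}^2\geq h_{j+1,j+1}^2>0,\qquad j\in\{1,2,3\}.
\end{equation}
The \emph{dominant} gains $h_{31},h_{12},h_{23}$ take the place of the very strong gains of \cite{CS}. They may vary with $P$ in any way such that
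\begin{equation}
\label{dominant}
b/\kappa\leq|h_{j+2,j}|\leq\kappa b,
\end{equation}
where $b=b(P)\geq1$ and $\kappa$ is a constant. Conditions (\ref{strong}) and (\ref{dominant}) are assumed throughout, and $P$ is taken sufficiently large. Implied constants may depend on fixed parameters such as $\kappa$ and the six fixed gains, but never on $P$, $b$, or the blocklength. We write $x\asymp y$ if $x=O(y)$ and $y=O(x)$.

It is convenient to rescale the inputs. Let $\lambda_j=h_{j+2,j}/h_{j+1,j}$, and let $\lambda$ be the real cube root of $\lambda_1\lambda_2\lambda_3$. Replace $X_i$ by $t_iX_i$, where $t_1=1$ and $t_{j+2}=t_{j+1}\lambda_j/\lambda$. The channel becomes
\begin{equation}
\label{normal}
Y_j=d_jX_j+a_j(X_{j+1}+\lambda X_{j+2})+Z_j,
\end{equation}
with powers $P_j\asymp P$ and gains $|a_j|\asymp|d_j|\asymp1$, $|a_j|\geq|d_{j+1}|$. The ratio $|a_1a_2a_3/(d_1d_2d_3)|$ does not depend on $P$, and it exceeds 1 if one inequality in (\ref{strong}) is strict. We work with (\ref{normal}) and put
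\[
L=\log P,\qquad \ell=\log|\lambda|=\log b+O(1),\qquad N_j=1+d_j^2P_j+a_j^2P_{j+1}.
\]

\section{Main Result}
\label{Main}
We first define the gap and record what decoding achieves. An example then introduces the general statements.

\begin{definition}
The region of \cite{CS} is
\[
\mathcal R=\left\{\bR\in\mathbb R_+^3:\ R_j\leq\tfrac12\log(1+d_j^2P_j),\ \ R_j+R_{j+1}\leq\tfrac12\log N_j\ \ \forall j\right\}.
\]
The \emph{gap} $g$ is the least $x\geq0$ such that $(\bR-x\one)^+\in\mathcal C$ for all $\bR\in\mathcal R$, where $\one=(1,1,1)$.
\end{definition}

By \cite[Lemma 1]{CS}, condition (\ref{strong}) implies $\mathcal C\subseteq\mathcal R$. Let $\bR^*$ be the vertex of $\mathcal R$ at which all three sum constraints are tight. It maximizes the sum rate, and $R_j^*=L/4+O(1)$.

\begin{lemma}
\label{Joint}
There is a constant $C$ with the following properties. If $\ell\geq L/4+C$, then $g=0$. If $\ell\geq C$, $x\geq0$, and $\bR^*-x\one\in\mathcal C$, then $g\leq x$.
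\end{lemma}
\begin{proof}
Use Gaussian codebooks and decode all messages at every receiver. At receiver $j$, the MAC constraints that do not involve user $j+2$ hold on $\mathcal R$. The others have right side at least $L/2+\ell-O(1)$. Hence every point of $\mathcal R$ with sum rate at most $L/2+\ell-O(1)$ is achievable, which proves the first claim.

At any vertex other than $\bR^*$, some $R_j$ equals $0$ or $\frac12\log(1+d_j^2P_j)$. The sum rate is then at most $L/2+O(1)$, so the vertex is achievable for $\ell\geq C$. Time sharing proves the second claim.
\end{proof}

Decoding the dominant interferer cannot go further. A receiver that decodes this interferer and its own message can also decode the third message, by (\ref{strong}) and the argument of \cite{Sato}. The sum rate is then at most $L/2+\ell+O(1)$, which is $L/4-\ell-O(1)$ below that of $\bR^*$.

As an informal example, take $Y_j=X_j+1.1X_{j+1}+bX_{j+2}+Z_j$ with $b^2=P^{2/5}$, so that $\lambda\asymp P^{1/5}$. Decoding loses about $\frac1{20}\log P$ in sum rate. Instead, let each user send two digits in base $\lambda$. The first has a range of about $P^{1/5}$ and the second a range of about $P^{1/20}$, so together they carry the required rate $\frac14\log P$.

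The dominant link shifts these digits up by one place. The first lands above all other signals and can be removed. The second lands on the first digit of the strong interferer. For Gaussian shaped digits, this raises the entropy by an amount of the order of the ratio of the variances,
\[
\big(P^{1/20}/P^{1/5}\big)^2=P^{-3/10}.
\]
We will show that the gap in this example is indeed $P^{-3/10+o(1)}$.

In general, if the ranges shrink by a factor $e^y$ per level, each level costs about $e^{-2y}$ and the digits carry the rate
\[
\Phi_\ell(y)=\sum_{k\geq0}(\ell-ky)^+.
\]
The next two lemmas impose this tradeoff on arbitrary codes. The function $f(z)$ in them is the density of information in the inputs at resolution $e^{-z}\sqrt P$. Let $\mathbb Y=\{\frac12\log K:K=1,2,\dots\}$.

\begin{lemma}
\label{Profile}
Suppose that one inequality in (\ref{strong}) is strict, and that $g<\delta$ with $1/P\leq\delta\leq1$. Then there is a measurable $f:\mathbb R\to[0,1]$, vanishing on $(L/2,\infty)$, such that
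\begin{equation}
\label{mass}
\int_{-\infty}^0f=O(1),\qquad\int_0^\infty f\geq L/4-O(1),
\end{equation}
and, uniformly in $x\in\mathbb Y$,
\begin{equation}
\label{shift}
\mathcal E(x)\triangleq\int_\ell^\infty\big(f(z)-f(z-\ell-x)\big)^+dz=O(1+\delta e^{2x}).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{AppProfile}.
\end{proof}

\begin{lemma}
\label{Packing}
Let $2\leq y\leq\ell\leq L$ be any numbers. Let $f:\mathbb R\to[0,1]$ vanish on $(L/2,\infty)$ and satisfy (\ref{mass}) and (\ref{shift}) with $\delta=O(e^{-2y})$. Then
\[
\Phi_\ell\Big(y+\tfrac12\log\frac\ell y-1\Big)\geq\frac L4-O\Big(\frac Ly\Big).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{AppPacking}.
\end{proof}

The scheme and these bounds meet at
\[
\tau(P)=\sqrt{\tfrac12\log P\,\log\log P}.
\]

\begin{theorem}
\label{Threshold}
Assume (\ref{strong}) and (\ref{dominant}), and fix $0<\epsilon<1$.
\begin{enumerate}
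\item[(a)] If $\log b^2\geq(1+\epsilon)\tau(P)$, then $g\to0$ as $P\to\infty$.
\item[(b)] If $\log b^2\leq(1-\epsilon)\tau(P)$ and one inequality in (\ref{strong}) is strict, then $\liminf_{P\to\infty}g>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{Rate}
Assume (\ref{strong}), with one inequality strict, and (\ref{dominant}). If $\log b^2\geq(1+\epsilon)\tau(P)$ for a fixed $\epsilon>0$, and $b^2=o(\sqrt P)$, then
\[
g=\sqrt{\log P}\;e^{-(1+o(1))\Gamma},\qquad
\Gamma=\max_{m\in\{1,2,\dots\}}\frac{2(m+1)\log b^2-\log P}{m(m+1)}.
\]
In particular, if $b^2=P^\theta$ with fixed $0<\theta<1/2$, then $g=P^{-E(\theta)+o(1)}$, where
\[
E(\theta)=\frac{2(m+1)\theta-1}{m(m+1)}\qquad\text{for }\ \frac1{m+2}\leq\theta\leq\frac1{m+1}.
\]
\end{theorem}
\begin{proof}[Proof of Theorems \ref{Threshold} and \ref{Rate}]
See Appendix \ref{AppTheorems}.
\end{proof}

For $b=P^{o(1)}$, the exponent simplifies to $\Gamma\sim(\log b^2)^2/\log P$. In this range and above the threshold, the sum capacity is $\sum_jR_j^*-o(1)=\frac34\log P+O(1)$, whereas decoding the dominant interferer gives at most $(\frac12+o(1))\log P$.

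\section{Conclusion}
\label{Conclusion}
For a fixed cycle of strong links, one of them strictly strong, and dominant gains of a common order $b$, the region of \cite{CS} remains asymptotically exact down to $\log b^2\sim\tau(P)$ and no further. Digits with shrinking ranges attain both this threshold and the optimal exponent of the gap. We have not determined the size of the gap below the threshold, or whether the converse holds when all three inequalities in (\ref{strong}) are equalities. Strong gains that grow with $P$, and the non-cyclic arrangements allowed in \cite{CS}, are also not covered.

\begin{thebibliography}{99}
\bibitem{Carleial} A. B. Carleial, ``A case where interference does not reduce capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{Sato} H. Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
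\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{ETW} R. Etkin, D. Tse, and H. Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{CS} A. Chaaban and A. Sezgin, ``The capacity region of the 3-user Gaussian interference channel with mixed strong-very strong interference,'' arXiv:1010.4911.
\bibitem{ZhouYu} L. Zhou and W. Yu, ``On the capacity of the $K$-user cyclic Gaussian interference channel,'' arXiv:1010.1044.
\bibitem{AR} G. Abhinav and B. S. Rajan, ``Capacity region of $K$-user discrete memoryless interference channels with a mixed strong-very strong interference,'' arXiv:1102.3140.
\bibitem{Farsani} R. K. Farsani, ``Fundamental limits of communications in interference networks, Part III: Information flow in strong interference regime,'' arXiv:1207.3035.
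\bibitem{CMB} R. Chaluvadi, B. Madhuri, and S. Bhashyam, ``Channel conditions for the optimality of interference decoding schemes for $K$-user Gaussian interference channels,'' arXiv:1901.05153.
\bibitem{SJVJ} S. Sridharan, A. Jafarian, S. Vishwanath, and S. A. Jafar, ``Capacity of symmetric $K$-user Gaussian very strong interference channels,'' arXiv:0808.2314.
\bibitem{CJS} V. R. Cadambe, S. A. Jafar, and S. Shamai, ``Interference alignment on the deterministic channel and application to fully connected Gaussian interference networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{JV} S. A. Jafar and S. Vishwanath, ``Generalized degrees of freedom of the symmetric Gaussian $K$ user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{BVE} B. Bandemer, G. Vazquez-Vilar, and A. El Gamal, ``On the sum capacity of a class of cyclically symmetric deterministic interference channels,'' arXiv:0901.4068.
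\bibitem{OEN} O. Ordentlich, U. Erez, and B. Nazer, ``The approximate sum capacity of the symmetric Gaussian $K$-user interference channel,'' arXiv:1206.0197.
\bibitem{MGMK} A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{EO} R. Etkin and E. Ordentlich, ``The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{DTD} A. Dytso, D. Tuninetti, and N. Devroye, ``Interference as noise: Friend or foe?'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{NM} U. Niesen and M. A. Maddah-Ali, ``Interference alignment: From degrees of freedom to constant-gap capacity approximations,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
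\bibitem{CL} D. Conlon and J. Lim, ``Sums of transcendental dilates,'' arXiv:2212.10128.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' arXiv:1504.04419.
\bibitem{BPS} R. Bustin, H. V. Poor, and S. Shamai, ``The effect of maximal rate codes on the interfering message rate,'' arXiv:1404.6690.
\bibitem{WSV} Y. Wu, S. Shamai, and S. Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{Hochman} M. Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy,'' \emph{Ann. of Math.}, vol. 180, 2014.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{Talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
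\bibitem{Villani} C. Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Madiman} M. Madiman, ``On the entropy of sums,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2008.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{Profile}}
\label{AppProfile}
Since $g<\delta$, Fano's inequality gives a blocklength $n$ and independent, finitely supported inputs $X_j\in\mathbb R^n$ of power at most $P_j$ with $\frac1nI(X_j;Y_j)\geq R_j^*-\delta$. We subtract their means. In this appendix, entropies, mutual informations, divergences, and squared distances are all divided by $n$.

The symbol $\zeta_t$ denotes an $\mathcal N(0,tI_n)$ vector independent of everything else, and $W_2$ is the quadratic Wasserstein distance between laws. Adding a common independent vector does not increase $W_2$. Let $I_A(u)=I(A;\sqrt uA+\zeta_1)$, and let $M_A(u)$ be the minimum mean square error in estimating $A$ from this observation. We call $u$ the precision. Precisions of independent observations add, $M_A$ is nonincreasing, and $M_A(u)\leq1/u$.

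We use four known facts about vectors with finite second moments.
\begin{enumerate}
\item[(F1)] $I_A(u)=\frac12\int_0^uM_A$ \cite{GSV}.
\item[(F2)] $W_2(A,\zeta_t)^2\leq2tD(A\|\zeta_t)$ \cite{Talagrand}.
\item[(F3)] If $A=A_0+\zeta_u$ and $\hh(A')$ is finite, then $\hh(A')\leq\hh(A)+W_2(A,A')/\sqrt u$. This is the Otto--Villani HWI inequality for Lebesgue measure \cite[Cor. 20.13]{Villani}, since the Fisher information of $A$ is at most $1/u$ per coordinate.
\item[(F4)] For independent vectors, $\hh(A+B+B')-\hh(A+B')\leq\hh(A+B)-\hh(A)$ when the entropies are finite. This is the Kaimanovich--Vershik inequality in the form of \cite{Madiman}.
\end{enumerate}

Fix a receiver $j$ and write
\[
X=a_jX_{j+1},\qquad V=X+Z_j,\qquad B=a_j\lambda X_{j+2},\qquad v=1+a_j^2P_{j+1}.
\]
Thus $Y_j=d_jX_j+V+B$. Put $M=M_B$ and $S_u=\sqrt uB+\zeta_1$.

\subsection{A genie bound}
Since $|a_j|\geq|d_{j+1}|$, we have $R_{j+1}^*-\delta\leq\hh(V)-\hh(Z_j)$. Giving $S_u$ to receiver $j$ yields
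\[
R_j^*-\delta\leq\hh(Y_j|S_u)-\hh(V+B|S_u)\leq\tfrac12\log\big(2\pi e(N_j+M(u))\big)-\hh(V+B|S_u).
\]
Adding the two bounds and using $R_j^*+R_{j+1}^*=\frac12\log N_j$ gives
\begin{equation}
\label{genie}
I(B;V+B|S_u)=\hh(V+B|S_u)-\hh(V)\leq2\delta+\frac{M(u)}{2N_j}.
\end{equation}
Giving $B$ itself to the receiver yields, in the same way, $\hh(d_jX_j+V)\geq\frac12\log(2\pi eN_j)-2\delta$. Hence
\begin{equation}
\label{div}
D(d_jX_j+V\,\|\,\zeta_{N_j})\leq2\delta.
\end{equation}

\subsection{Each input is nearly Gaussian after smoothing}
Let $\rho_i=a_i/d_i$, $Q_i=P_i+\rho_i^2P_{i+1}$, and $r_i=|\rho_i\rho_{i+1}|$. By (\ref{div}), (F2), and $\delta P\geq1$,
\[
W_2(X_i+\rho_iX_{i+1},\zeta_{Q_i})=O(\sqrt{\delta P})\qquad\text{for every }i.
\]
For $t\geq P_i$, define $\omega_i(t)=W_2(X_i+\zeta_{t-P_i},\zeta_t)$. This function is nonincreasing. For $t\geq q_i\triangleq P_i+\rho_i^2Q_{i+1}=Q_i+r_i^2P_{i+2}$, consider
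\[
X_i+\rho_iX_{i+1}+\rho_i\rho_{i+1}X_{i+2}+\zeta_{t-q_i}.
\]
Grouping the second and third terms shows that its law is within $O(\sqrt{\delta P})$ of that of $X_i+\zeta_{t-P_i}$. Grouping the first two shows the same for $\rho_i\rho_{i+1}X_{i+2}+\zeta_{t-r_i^2P_{i+2}}$. The triangle inequality gives
\[
r_i\,\omega_{i+2}(t/r_i^2)\leq\omega_i(t)+O(\sqrt{\delta P}).
\]
Apply this three times around the cycle, starting from $t=C_0P$ with a large constant $C_0$. We obtain
\[
r\,\omega_i(t/r^2)\leq\omega_i(t)+O(\sqrt{\delta P}),\qquad r=(\rho_1\rho_2\rho_3)^2.
\]
By the strictness assumption, $r$ is a constant greater than 1. Monotonicity then gives $\omega_i(C_0P)=O(\sqrt{\delta P})$. Consequently, for a constant $C_1$,
\begin{equation}
\label{smooth}
W_2(V+\zeta_t,\zeta_{v+t})=O(\sqrt{\delta P})\qquad\text{for all }t\geq C_1P.
\end{equation}

\subsection{A range of precisions that carries little information}
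We show that
\begin{equation}
\label{hole}
\int_{1/P}^{2u_0}M(u)\,du=O(1),\qquad u_0\triangleq\frac1{\delta P}.
\end{equation}
Let $u_1=C_2/P$, with a constant $C_2\geq1$ such that $u_1v^2\geq C_1P$. If $u_0\leq u_1$, then (\ref{hole}) follows from $M(u)\leq1/u$. Otherwise, take $u\geq u_1$ and $u'=u+1/v$, and form
\[
\sqrt u\,S_u+(V+B)/v=u'B+\xi.
\]
The noise $\xi$ is independent of $B$ and has the law of $(V+\zeta_{uv^2})/v$. Its power is at most $u'$, so $\hh(\xi)\leq\hh(\zeta_{u'})$. It has a Gaussian component of variance $u$, and (\ref{smooth}) gives $W_2(\xi,\zeta_{u'})=O(\sqrt{\delta/P})$. By data processing and (F3),
\[
I_B(u)+I(B;V+B|S_u)\geq\hh(u'B+\xi)-\hh(\xi)\geq I_B(u')-O\big(\sqrt{\delta/(uP)}\big).
\]
By (F1), $I_B(u')-I_B(u)\geq M(u')/(2v)$. Together with (\ref{genie}), this gives
\[
M(u+1/v)\leq\frac v{N_j}M(u)+O\big(\delta P+\sqrt{\delta P/u}\big).
\]
Integrate over $[u_1,u_0]$. The error term contributes $O(1)$. The left side contributes at least $\int_{u_1}^{u_0}M-1/(u_1v)$, where $1/(u_1v)=O(1)$. Since $1-v/N_j\asymp1$, it follows that $\int_{u_1}^{u_0}M=O(1)$. The rest of the integral in (\ref{hole}) is bounded using $M(u)\leq1/u$.

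\subsection{Adding many copies of the dominant interferer}
At $u=u_0$, the right side of (\ref{genie}) is $O(\delta)$. Take $K$ independent copies of the pair $(B,S_{u_0})$, independent of $(X,Z_j)$. Let $\Sigma$ be the sum of the copies of $B$, and let $\mathbf S$ be the list of their observations. Applying (F4) conditionally on $\mathbf S$, one copy at a time, gives
\[
\hh(V+\Sigma|\mathbf S)-\hh(V)=O(K\delta).
\]
By (F1), the left side equals $\frac12\int_0^1(\widetilde M-M_X)$. Here $\widetilde M(u)$ is the error in estimating $X+\Sigma$ from $\mathbf S$ and an observation of $X+\Sigma$ with precision $u$.

Revealing $\Sigma$ shows that $\widetilde M(u)\geq M_X(u)$. Alternatively, reveal $X$ and a separate observation of each copy of $B$ with precision $Ku$. From these one can form an observation of $X+\Sigma$ with precision $u$, so $\widetilde M(u)\geq KM(u_0+Ku)$. Therefore
\[
\int_0^1\big(KM(u_0+Ku)-M_X(u)\big)^+du=O(K\delta).
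\]
The offset $u_0$ can be removed, because (\ref{hole}) gives
\[
\int_{1/(KP)}^\infty K\big(M(Ku)-M(u_0+Ku)\big)du\leq\int_{1/P}^{1/P+u_0}M=O(1).
\]
We conclude that
\begin{equation}
\label{absorb}
\int_{1/(KP)}^1\big(KM(Ku)-M_X(u)\big)^+du=O(1+K\delta).
\end{equation}

\subsection{Passing to logarithmic scale}
Define $f_i(z)=uM_{X_i}(u)$ at $u=e^{2z}/P$. Then $0\leq f_i\leq1$ and $\int_{-\infty}^zf_i=I_{X_i}(u)$. The power constraint gives $I_{X_i}(1/P)=O(1)$. Also,
\[
I_{X_i}(1)\geq I_{X_i}(d_i^2)-O(1)\geq R_i^*-O(1).
\]
Thus $\int_{-\infty}^0f_i=O(1)$ and $\int_0^{L/2}f_i\geq L/4-O(1)$.

In (\ref{absorb}), put $x=\frac12\log K$ and substitute $z=\frac12\log(Ka_j^2\lambda^2Pu)$. Then $du/u=2\,dz$ and
\[
KuM(Ku)=f_{j+2}(z),\qquad uM_X(u)=f_{j+1}(z-\ell-x).
\]
Since $\ell\geq-O(1)$, the range of $z$ covers the part of $[\ell,\infty)$ below $L/2$, except for a set of length $O(1)$. Let $f=(f_1+f_2+f_3)/3$ on $(-\infty,L/2]$ and $f=0$ elsewhere. For $z\leq L/2$, this truncation changes $f(z-\ell-x)$ only on a set of length $O(1)$. Averaging (\ref{absorb}) over $j$ and using convexity of the positive part proves (\ref{shift}).

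\section{Proof of Lemma \ref{Packing}}
\label{AppPacking}
For $k\geq0$ and $0\leq r\leq\ell$, let $w_k(r)=\int_{k\ell}^{k\ell+r}f$. Take $x\in\mathbb Y$ with $0<x\leq\ell$. If $k\geq1$ and $r>x$, translation by $\ell+x$ gives
\[
w_k(r)\leq w_k(x)+w_{k-1}(r-x)+\int_{k\ell}^{(k+1)\ell}\big(f(z)-f(z-\ell-x)\big)^+dz.
\]
Iterate until the index reaches 0 or the remaining length is at most $x$. The error integrals are over disjoint intervals, and $w_0(r)\leq r$. Hence, for all $k\geq0$ and $0\leq r\leq\ell$,
\begin{equation}
\label{iterate}
w_k(r)\leq(r-kx)^++\mathcal E(x)+\sum_{i\in\mathcal I}w_i(x),
\end{equation}
where $\mathcal I$ is a set of at most $\lceil r/x\rceil$ positive integers.

Let $y_0$ and $y_1$ be the largest elements of $\mathbb Y$ not exceeding $y$ and $y+\frac12\log(\ell/y)$, respectively. Each rounding loses less than 1, and $1\leq y_0\leq y_1\leq\ell$. By assumption,
\[
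\mathcal E(0)=O(1),\qquad\mathcal E(y_0)=O(1),\qquad\mathcal E(y_1)=O(\ell/y).
\]
First, $w_1(y_0)\leq\int_{-y_0}^0f+\mathcal E(y_0)=O(1)$. Repeated translation by $\ell$ gives $w_i(y_0)\leq w_1(y_0)+\mathcal E(0)=O(1)$ for all $i\geq1$. Next, (\ref{iterate}) with $(r,x)=(y_1,y_0)$ gives
\[
w_i(y_1)\leq(y_1-iy_0)^++O(y_1/y).
\]
Finally, (\ref{iterate}) with $(r,x)=(\ell,y_1)$ gives
\[
w_k(\ell)\leq(\ell-ky_1)^++O(\ell/y)+\sum_{i\geq1}(y_1-iy_0)^+.
\]
The last sum is at most $(y_1-y_0+1)^2\leq(2+\frac12\log(\ell/y))^2=O(\ell/y)$. Summing over $0\leq k\leq L/(2\ell)$ and using (\ref{mass}) yields $L/4\leq\Phi_\ell(y_1)+O(L/y)$. The lemma follows because $\Phi_\ell$ is nonincreasing.

\section{Proof of Theorems \ref{Threshold} and \ref{Rate}}
\label{AppTheorems}

\subsection{The rate of shrinkage}
For $0<\ell\leq2R$, define
\[
\gamma(\ell,R)=\max_{m\in\{1,2,\dots\}}\frac{2((m+1)\ell-R)}{m(m+1)}.
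\]
Comparing consecutive terms shows that the maximum is attained at
\[
m(\ell,R)=\max\{1,\lfloor2R/\ell\rfloor-1\}.
\]
This also gives the formula for $E(\theta)$ in Theorem \ref{Rate}. We need three further properties.
\begin{enumerate}
\item[(G1)] We have $m\asymp R/\ell$ and $\gamma\asymp\ell/m\asymp\ell^2/R$. If $\ell\leq R$, then $\ell/(m+1)\leq\gamma\leq\ell/m$. In particular, $\gamma\sim\ell^2/(2R)$ as $\ell/R\to0$. These follow by substituting $m(\ell,R)$.
\item[(G2)] Multiplying $\ell$ and $R$ by factors $1+o(1)$ multiplies $\gamma$ by $1+o(1)$. Indeed, $\gamma$ is continuous and piecewise linear, with partial derivatives $2/m=O(\gamma/\ell)$ and $-2/(m(m+1))=O(\gamma/R)$.
\item[(G3)] If $\Phi_\ell(y)\geq R>\ell$, then $y\leq\gamma(\ell,R)$. This holds because $\Phi_\ell(y)=\max_{m\geq0}\{(m+1)\ell-m(m+1)y/2\}$.
\end{enumerate}
By Lemma \ref{Joint}, we may assume $\ell\leq L/4+O(1)$. Except in the proof of Theorem \ref{Threshold}(b), we also have $\log b^2\geq(1+\epsilon)\tau(P)$. In that case, write $\gamma=\gamma(\ell,L/4)$. Properties (G1), (G2) and monotonicity in $\ell$ give
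\begin{equation}
\label{gammasize}
\Gamma\sim2\gamma,\qquad\ell\asymp\sqrt{\gamma L},\qquad\tfrac{1+\epsilon}4\log L\leq\gamma\leq L.
\end{equation}

\subsection{Achievability}
\subsubsection{Parameters}
Put $s=\sqrt L$, $R'=L/4-2s$, and $m=m(\ell,R')$. Then $s=o(\ell)$ and $m\asymp s/\sqrt\gamma$, so $m\log\gamma=o(s)$. Define $\beta$ and $e_0,\dots,e_m$ by
\[
e_k=\ell-3s-k\beta,\qquad\sum_{k=0}^me_k=R'.
\]
This gives $\beta=\gamma(\ell,R')-6s/m\sim\gamma$ and $e_m=2R'/(m+1)-\ell+3s$. If $\ell\leq R'$, then $e_m\geq3s$. Otherwise $m=1$ and $e_1=L/4-\ell+s\geq s-O(1)$. In both cases, $\beta\leq\ell$ and
\begin{equation}
\label{slack}
e_k\geq s/2,\qquad3s+k(e_k-3s)\geq s/2\qquad(0\leq k\leq m).
\end{equation}
Let $\delta=me^{-2\beta}$. By (\ref{gammasize}), $\delta\leq\sqrt L\,e^{-(1-o(1))\Gamma}\to0$. We will achieve $\bR^*-O(\delta)\one$. By Lemma \ref{Joint}, this proves Theorem \ref{Threshold}(a) and the upper bound in Theorem \ref{Rate}.

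\subsubsection{Inputs}
Let $\sigma_k=\exp(e_k)$. Take independent integer digits $D_{j,k}$, $0\leq k\leq m$, with laws $p_k(x)\propto\exp(-x^2/(2\sigma_k^2))$. Set $D_{j,m+1}=0$ and $\mathbf D_j=(D_{j,0},\dots,D_{j,m})$. With $\phi_t$ denoting the $\mathcal N(0,t)$ density, Poisson summation reads
\begin{equation}
\label{poisson}
\sum_{x\in\mathbb Z}\phi_t(x-\mu)=\sum_{r\in\mathbb Z}e^{-2\pi^2tr^2}\cos(2\pi r\mu).
\end{equation}
This is largest at $\mu=0$. Completing the square therefore gives $\E e^{tD_{j,k}}\leq e^{t^2\sigma_k^2/2}$, and hence $\E D_{j,k}^2\leq\sigma_k^2$. It also follows that $H(D_{j,k})=e_k+O(1)$, so
\[
\mathsf H\triangleq H(\mathbf D_j)=L/4-2s+o(s),\qquad\mathsf H_0\triangleq H(D_{j,0})=\ell-3s+O(1).
\]
Let $\Delta=e^{2s-\ell}\sqrt P$. For numbers $\alpha_1,\alpha_2,\alpha_3\in[1,2]$, indexed modulo 3 and chosen below, put
\[
X_j=G_j+T_j,\qquad T_j=\Delta\sum_{k=0}^m\lambda^{-k}\alpha_{j-k}D_{j,k}.
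\]
Here $G_j$ is an independent centered Gaussian of variance $P_j-\E T_j^2$. This variance is asymptotic to $P_j$, since $\E T_j^2=O(Pe^{-2s})$.

At receiver $j$, the interfering digits combine as
\[
T_{j+1}+\lambda T_{j+2}=\Delta\lambda\alpha_{j+2}D_{j+2,0}+\Delta\sum_{k=0}^m\lambda^{-k}\alpha_{j+1-k}F_k,\qquad F_k=D_{j+1,k}+D_{j+2,k+1}.
\]
For $k<m$, we have $H(F_k)\leq-\E\log p_k(F_k)\leq H(D_{j+1,k})+\frac12e^{-2\beta}$, while $F_m=D_{j+1,m}$. Consequently,
\begin{equation}
\label{interference}
\hh(Y_j|G_1,G_2,G_3,\mathbf D_j)\leq\hh(Z_j)+\mathsf H_0+\mathsf H+\delta.
\end{equation}

\subsubsection{Choice of the multipliers}
We claim that the $\alpha_i$ can be chosen so that
\begin{equation}
\label{distance}
\Big|\Delta\sum_{k=0}^m\lambda^{-k}\big(d_j\alpha_{j-k}x_k+a_j\alpha_{j+1-k}x_k'\big)\Big|\geq2\gamma
\end{equation}
for every $j$ and every nonzero integer array with $|x_k|,|x_k'|\leq4\gamma\sigma_k$.

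Draw the $\alpha_i$ independently and uniformly. For a given array, let $k$ be the first index at which $t=\max\{|x_k|,|x_k'|\}$ is nonzero. The two terms at level $k$ multiply different $\alpha_i$. The later levels change each coefficient by $O(\Delta|\lambda|^{-k}\gamma e^{-3s})=o(\Delta|\lambda|^{-k})$. Thus some $\alpha_i$ has a coefficient of magnitude $\asymp t\Delta|\lambda|^{-k}$, and (\ref{distance}) fails with probability $O(\gamma|\lambda|^k/(t\Delta))$.

For given $k$ and $t$, there are at most $8t\prod_{i>k}(9\gamma\sigma_i)^2$ arrays. After summing over $t\leq4\gamma\sigma_k$, the failure probability for this $k$ is at most
\[
\exp\Big(e_k+2\sum_{i>k}e_i+k\ell-\log\Delta+O(m\log\gamma)\Big).
\]
Since $e_k+2\sum_{i>k}e_i=2R'-(k+1)e_0-ke_k$, the exponent equals $-3s-k(e_k-3s)+o(s)$. By (\ref{slack}), the total over $j$ and $k$ is at most $3(m+1)e^{-s/2+o(s)}<1$. This proves the claim, whatever the gains are. Fix such a choice.

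\subsubsection{Recovering digits}
After $G_{j+2}$ is subtracted from $Y_j$, the digit $D_{j+2,0}$ has spacing $\asymp e^{2s}\sqrt P$. The remaining terms are sub-Gaussian with variance parameter $O(P)$. Rounding therefore recovers this digit with error probability less than $e^{-\gamma^2/2}$.

Except with probability $O(me^{-\gamma^2/2})$, we also have $|Z_j|<\gamma$ and $|D_{i,k}|\leq\gamma\sigma_k$ for all $i,k$. On this event, (\ref{distance}) determines $\mathbf D_j$ from $Y_j$, $G_1,G_2,G_3$, and $D_{j+2,0}$.

If an integer variable of second moment at most $P$ can be guessed with error probability at most $p\leq1/2$, its conditional entropy is $O(p\log(P/p))$. This follows by conditioning on the error event and using the maximum entropy bound. In our case the entropies sum to $O(m^2(L+\gamma^2)e^{-\gamma^2/2})$, which is less than $\delta$ by (\ref{gammasize}). Hence
\begin{equation}
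\label{fano}
H(D_{j+2,0}|Y_j,G_{j+2})\leq\delta,\qquad H(\mathbf D_j|Y_j,G_1,G_2,G_3)\leq\delta.
\end{equation}

\subsubsection{Output entropy}
Let $U_i=G_i+\Delta\alpha_iD_{i,0}$ and $v_i=\E G_i^2+\Delta^2\alpha_i^2\sigma_0^2$. The other digits have power $O(Pe^{-2\ell})$, so $v_i\geq P_i(1-O(\delta))$. Completing the square shows that the density of $U_i$ is
\[
\phi_{v_i}(z)\,\frac{\sum_{x\in\mathbb Z}\phi_t(x-\mu(z))}{\sum_{x\in\mathbb Z}\phi_{\sigma_0^2}(x)},\qquad t=\frac{\sigma_0^2\,\E G_i^2}{v_i}\sim\sigma_0^2,
\]
for a real number $\mu(z)$. By (\ref{poisson}), the fraction is $1+O(e^{-\sigma_0^2})=1+O(\delta)$, uniformly in $z$. Such two-sided bounds are preserved by scaling and convolution. They imply that the entropy is within $O(\delta)$ of that of the corresponding Gaussian. Thus
\begin{equation}
\label{output}
\hh(d_jU_j+a_jU_{j+1}+Z_j)\geq\hh(Z_j)+\tfrac12\log N_j-O(\delta).
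\end{equation}

\subsubsection{Rates}
As in \cite{HK}, split each message into a common and a private part. Encode them with independent i.i.d. codebooks drawn from the laws of $G_j$ and $\mathbf D_j$. With a large constant $C'$, use the rates
\[
R_j^{\rm c}=R_j^*-\mathsf H-C'\delta=2s+o(s),\qquad R_j^{\rm p}=\mathsf H-2\delta.
\]
Receiver $j$ decodes the three common messages and its own private message, and treats the other private signals as noise. We check the constraints of this 4-input MAC.

The constraint on $R_j^{\rm p}$ alone holds by (\ref{fano}). For nonempty $\mathcal A\subseteq\{1,2,3\}$, let $J_{\mathcal A}=I(G_{\mathcal A},\mathbf D_j;Y_j|G_{\mathcal A^c})$. Since $I(G_{\mathcal A};Y_j|G_{\mathcal A^c},\mathbf D_j)\geq J_{\mathcal A}-\mathsf H$, all remaining constraints follow from
\begin{equation}
\label{mac}
\sum_{i\in\mathcal A}R_i^{\rm c}<J_{\mathcal A}-\mathsf H.
\end{equation}

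If $j+2\in\mathcal A$, then $\hh(Y_j|G_{\mathcal A^c})\geq\hh(a_j\lambda G_{j+2})=L/2+\ell+O(1)$. By (\ref{interference}), the right side of (\ref{mac}) is at least $7s-o(s)$. The left side is at most $6s+o(s)$.

If $j+2\notin\mathcal A$, then (\ref{fano}) gives $\hh(Y_j|G_{\mathcal A^c})\geq\mathsf H_0-\delta+\hh(Y_j|G_{\mathcal A^c},D_{j+2,0})$. By (\ref{interference}),
\[
J_{\mathcal A}-\mathsf H\geq\hh(Y_j|G_{\mathcal A^c},D_{j+2,0})-\hh(Z_j)-2\mathsf H-2\delta.
\]
For $\mathcal A=\{j\}$ or $\{j+1\}$, the remaining Gaussian makes this at least $L/2-2\mathsf H-O(1)=4s+o(s)$, which suffices. For $\mathcal A=\{j,j+1\}$, (\ref{output}) makes it at least $R_j^*+R_{j+1}^*-2\mathsf H-O(\delta)$, which suffices for large $C'$.

The rates $R_j^{\rm c}+R_j^{\rm p}=R_j^*-(C'+2)\delta$ are therefore achievable.

\subsection{Converse for Theorem \ref{Threshold}}
Suppose that $\log b^2\leq(1-\epsilon)\tau(P)$ and that $g\to0$ along a subsequence. Choose $y\in\mathbb Y$ tending to infinity so slowly that $y\leq\log L$ and $g<e^{-6y}$. Apply Lemma \ref{Profile} with $\delta=e^{-6y}$.

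Put $\ell'=\ell+2y$. Then $y\leq\ell'\leq L$, even if $b$ is bounded. Since $\mathbb Y$ is closed under addition, (\ref{shift}) also holds with $\ell'$ in place of $\ell$ and $e^{-2y}$ in place of $\delta$. We may therefore apply Lemma \ref{Packing} with $\ell'$. The argument of $\Phi_{\ell'}$ there is at least $\frac12\log\ell'$, and $\Phi_{\ell'}(t)\leq\ell'+\ell'^2/(2t)$. Hence
\[
(1-o(1))\frac L4\leq\ell'+\frac{\ell'^2}{\log\ell'}.
\]
However, $\ell'\leq(1-\epsilon+o(1))\sqrt{(L\log L)/8}$, so the right side is at most $((1-\epsilon)^2+o(1))L/4$. This contradiction proves part (b).

\subsection{Converse for Theorem \ref{Rate}}
Now $L/4-\ell\to\infty$, and so $\gamma\leq\ell$. Fix $0<\eta<1$, and suppose that $g\leq\sqrt L\,e^{-2(1+\eta)\gamma}$ along a subsequence. Let
\[
y=\min\big\{\ell,\ (1+\eta)\gamma-\tfrac14\log L\big\},\qquad t=y+\tfrac12\log(\ell/y)-1.
\]
By (\ref{gammasize}), $\eta\gamma\leq y\leq2\gamma$. Lemmas \ref{Profile} and \ref{Packing}, with $\delta=2e^{-2y}$, give
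\[
\Phi_\ell(t)\geq R''\triangleq L/4-C''L/\gamma
\]
for a constant $C''$. We have $R''\sim L/4$. Moreover, $R''-\ell\to\infty$. This is clear if $\ell<L/8$, and otherwise it holds because $L/\gamma=O(1)$.

If $y=\ell$, then $\Phi_\ell(t)=\ell+1<R''$, which is impossible. Thus $y=(1+\eta)\gamma-\frac14\log L$. Since $\ell/y\asymp\sqrt{L/\gamma}$, we get
\[
t=(1+\eta)\gamma-\tfrac14\log\gamma+O(1)\sim(1+\eta)\gamma.
\]
On the other hand, (G3) and (G2) give $t\leq\gamma(\ell,R'')\sim\gamma$, a contradiction. As $\eta$ was arbitrary and $\Gamma\sim2\gamma$, we obtain $g\geq\sqrt L\,e^{-(1+o(1))\Gamma}$. This completes the proof.

\end{document}
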